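# Constrained Masked Diffusion in One Pass: Optimal Error and a Sharp Threshold under Bounded Logit Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual guided decoding (Tomasi et al., 2026) aims to enforce an additive constraint at minimal KL cost, without additional model evaluations and without revising tokens. We determine how close any such *one-pass* decoder can come to the optimal constrained distribution. We assume that the denoiser returns exact conditionals of a joint distribution and that the optimal multiplier is given. We also assume that revealing position $j$ moves the log-probabilities at position $i$ by at most a known amount $\mu_{ij}$, where $\mu$ has row sums at most $\beta$.

For every $\beta>0$, biasing the logits along the constraint score can leave a KL error linear in the sequence length, however the multiplier is adapted. For $\beta<1/2$, sampling from the *increments* of successive predictions gives error at most $64\|\mu\|_F^2/(1-2\beta)^3$, which is bounded independently of the length when the drift is uniform. In this range, the order $\|\mu\|_F^2$ is optimal for every $\mu$ with positive off-diagonal entries. For every $\beta>1/2$, every one-pass decoder has linear error on some model with uniform drift.

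## 1 Introduction

Masked diffusion models (Sahoo et al., 2024) generate a sequence by filling in masked positions. Each evaluation of the model predicts every position that is still masked, and a standard sampler discards most of these predictions.

Under an additive constraint, the feasible distribution closest to the model is an exponential tilt of the whole sequence. Tomasi et al. (2026) apply this tilt to each prediction separately, which costs no additional evaluations. However, a token also changes the scores that later tokens are likely to earn, and the local tilt ignores this effect. Existing corrections use particles, learned value functions or backtracking. This leaves open what can be achieved at the cost of ordinary sampling.

We answer this question for exact conditionals and a given multiplier, under a deterministic form of the temporal consistency assumption of Tomasi et al. We introduce **increment decoding**, which uses the discarded predictions to let late commitments cancel the bias of early ones. When the total drift $\beta$ of each log-probability is below $1/2$, its worst-case error is optimal among one-pass decoders, up to a factor depending only on $1-2\beta$. This holds for every drift matrix with positive off-diagonal entries.

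We also show that the threshold $1/2$ is sharp, and that no rule for updating the multiplier gives the same improvement. Table 1 summarises the results for uniform drift.

| Best decoder in the class | $0<\beta<1/2$ | $\beta>1/2$ |
|---|---|---|
| Logit bias, any multiplier rule | $\Theta(L)$ | $\Theta(L)$ |
| All one-pass decoders | $\Theta(1)$ | $\Theta(L)$ |

*Table 1: KL divergence from the optimal constrained distribution at length $L$, for fixed $\beta$ and $\mu_{ij}=\beta/L$, in the worst case over models, vocabularies and constraints.*

## 2 Related Work

**Constrained discrete diffusion.** Tomasi et al. (2026) bound constraint violation and an online regret in which the observed logits are treated as constants. They do not bound the distance to the optimal constrained distribution. Tan et al. (2026) adapt the strength of classifier guidance and obtain a total variation bound that contains a systematic guidance error.

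The work closest to ours is Thimmaiah et al. (2026). They show that composing exactly constrained denoising steps biases the trajectory, and they correct the bias by sequential Monte Carlo. Park et al. (2024) study the corresponding bias in autoregressive decoding. Jeon et al. (2026) reach the tilted distribution using remasking and an approximate value function. The existence of a bias is thus known. We determine how much of it can be removed without any of these resources.

**Oracle complexity.** Linear tilts of Gaussian diffusion models can be sampled efficiently by shifting the score (Moitra et al., 2026). For conditional marginal oracles, Anari et al. (2024) and Chen and Wang (2026) prove lower bounds on rounds or queries in unguided sampling. Our lower bounds allow one evaluation per token, which suffices for exact unguided sampling.

**Techniques.** Committing probability mass that is valid for every unseen context is an idea from Kalikow (1990) and from perfect simulation (Comets et al., 2002; Huber, 2004). We use it within a single irreversible pass. Our analysis also borrows Poisson races (Maddison, 2016), the random graph view of threshold processes (Kempe et al., 2003), pseudo-likelihood (Besag, 1975), and the transportation argument of Marton (1996). Lacker et al. (2024) bound the mean-field error of log-concave measures by a sum of squared interactions.

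## 3 Notation & Preliminaries

A *state* $y$ is a sequence of length $L\ge2$ over a finite vocabulary $\mathcal V$ and a mask token. Its set of masked positions is $U(y)$. We write $y\preceq y'$ if $y'$ agrees with every revealed token of $y$, and $y^{-i}$ for $y$ with position $i$ masked.

**Assumption 1 (Exact conditionals).** There is a strictly positive distribution $p$ on $\mathcal V^L$ such that an evaluation at $y$ returns $p_i(a\mid y)=\Pr_{X\sim p}(X_i=a\mid y\preceq X)$ for all $i\in U(y)$ and $a\in\mathcal V$.

**Assumption 2 (Bounded drift).** There is a symmetric nonnegative matrix $\mu$ with zero diagonal and row sums at most $\beta$, with the following property. Whenever $y'$ is obtained from $y$ by revealing one position $j$,

$$|\log p_i(a\mid y')-\log p_i(a\mid y)|\le\mu_{ij}\qquad\text{for all }i\in U(y'),\ a\in\mathcal V.$$

The difference on the left is a pointwise mutual information, so symmetry is no restriction. We write $\|\mu\|_F^2=\sum_{i,j}\mu_{ij}^2$.

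*Uniform drift* means $\mu_{ij}=\beta/L$ for $i\ne j$. It corresponds to Assumption 3 of Tomasi et al. at masked positions, with no noise, one token per step and $\bar\mu=\beta/L$.

A **one-pass decoder** starts from the fully masked state. At each step it evaluates the model at its current state and then commits tokens to some masked positions. Committed tokens never change. The decoder knows the constraint and $\mu$, and learns about $p$ only through these evaluations. Its memory, randomness, computation and choice of positions are unrestricted.

## 4 Method: Increment Decoding

**Constraints.** Given a score $S(x)=\sum_i b_{i,x_i}$ and a multiplier $\lambda\ge0$, set $w_i(a)=e^{\lambda b_{ia}}$ and

$$\pi(x)\propto p(x)\prod_i w_i(x_i).$$

More generally, we allow any nonnegative weights $w_i\not\equiv0$, and we give them to the decoder. This covers several simultaneous constraints. It also covers banned tokens, for which no multiplier is needed.

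**Objective.** The *error* of a decoder with output law $r$ is $\mathrm{KL}(r\|\pi)$. For exponential weights and target $R=\mathbb E_\pi S$,

$$\mathrm{KL}(r\|\pi)=\big[\mathrm{KL}(r\|p)-\mathrm{KL}(\pi\|p)\big]+\lambda\big[R-\mathbb E_rS\big].\tag{1}$$

Hence $\pi$ minimises $\mathrm{KL}(\cdot\|p)$ subject to $\mathbb ES\ge R$. The error is the excess KL cost plus $\lambda$ times the signed violation.

### 4.1 Increment Inference

Let $Q_i(a\mid y)\propto p_i(a\mid y)w_i(a)$ be the locally tilted prediction, and define

$$\alpha_i(U)=\exp\Big(-2\sum_{j\in U}\mu_{ij}\Big),\qquad F_i(a\mid y)=\alpha_i(U(y))\,Q_i(a\mid y).$$

Let $y\preceq y'$, with $i$ masked in both. For tokens $a,c$ of positive weight, Assumption 2 gives

$$\frac{Q_i(a\mid y')}{Q_i(c\mid y')}\ge\frac{\alpha_i(U(y))}{\alpha_i(U(y'))}\cdot\frac{Q_i(a\mid y)}{Q_i(c\mid y)}.\tag{2}$$

Clearing denominators and summing over $c$ shows that $F_i$ increases as tokens are revealed. Write $\pi_i(\cdot\mid x)$ for the conditional law of position $i$ under $\pi$, given the other tokens of $x$. For every complete sequence $x\succeq y'$,

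$$F_i(a\mid y)\le F_i(a\mid y')\le F_i(a\mid x^{-i})=\pi_i(a\mid x).\tag{3}$$

Thus token $a$ is owed probability at least $F_i(a\mid y)$, whatever is revealed later. Algorithm 1 assigns each new portion of this probability as soon as it is known.

**Algorithm 1: Increment decoding**

1. Start from the fully masked state $y$, with $F_i^-\equiv0$.
2. Evaluate the model at $y$ and compute $F_i(\cdot\mid y)$ for $i\in U(y)$.
3. Independently for each $i\in U(y)$, commit token $a$ with probability
$$\frac{F_i(a\mid y)-F_i^-(a)}{1-\sum_cF_i^-(c)}.$$
Leave $i$ masked with the remaining probability.
4. If step 3 committed nothing, fill every masked position independently from $Q_i(\cdot\mid y)$.
5. Set $F_i^-\leftarrow F_i(\cdot\mid y)$ and then update $y$. Return to step 2 if any mask remains.

Every evaluation commits at least one token, so there are at most $L$ evaluations.

### 4.2 Theoretical Analysis

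**Statement 1.** *Under Assumptions 1 and 2 with $\beta<1/2$, the output law $r$ of Algorithm 1 satisfies*

$$\mathrm{KL}(r\|\pi)\le\frac{64\,\|\mu\|_F^2}{(1-2\beta)^3}$$

*for every vocabulary and all weights. The expected number of evaluations is at most $2+(1+\log L)/(1-2\beta)$.*

*Proof.* See Appendices A.1 and A.2.

The bound does not depend on the strength of the constraint. Under uniform drift, $\|\mu\|_F^2\le\beta^2$, so it does not depend on the length either. The next result shows that $\|\mu\|_F^2$ is the right quantity for each individual drift matrix.

**Statement 2.** *Let $\mu$ be as in Assumption 2, with $\beta\le1/2$ and positive off-diagonal entries. Take $\mathcal V=\{0,1,2\}$ and $w_i(a)=\mathbf 1\{a\ne0\}$. For every one-pass decoder there is a model satisfying Assumptions 1 and 2 on which*

$$\mathrm{KL}(r\|\pi)\ge\|\mu\|_F^2/20000.$$

*Proof.* See Appendix A.3.

Intuitively, a decoder never observes the interaction between two tokens if it commits neither of them. These interactions still affect the normalising constant of $\pi$.

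### 4.3 Linear Lower Bounds

We now use vocabulary $\{0,\dots,N\}$ and the counting score $b_{ia}=\mathbf 1\{a\ne0\}$.

**Statement 3.** *For every $\beta>1/2$ there are $N,\lambda,c>0$ such that the following holds for all large $L$. For every one-pass decoder there is a model satisfying Assumptions 1 and 2 with uniform drift $\beta/L$ on which*

$$\mathrm{KL}(r\|\pi)\ge cL,\qquad \mathrm{TV}(r,\pi)=1-o(1).$$

*This remains true if the decoder is given both $\lambda$ and $R$.*

*Proof.* See Appendix A.4.

The threshold has a simple explanation. When a fraction $\epsilon$ of the positions is still masked, revealing them can reduce the correct frequency of a token by a factor close to $e^{-2\beta\epsilon}$. The decoder has already filled a fraction $1-\epsilon$ of the sequence at the old frequency. It can compensate only if $1-\epsilon\le e^{-2\beta\epsilon}$, which fails for small $\epsilon$ exactly when $\beta>1/2$.

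A **logit-bias decoder** uses its history to choose some masked positions and real multipliers $\lambda_i$. It then fills these positions independently, with probabilities proportional to $p_i(a\mid y)e^{\lambda_ib_{ia}}$. This class contains the algorithm of Tomasi et al. with each of its slack rules.

**Statement 4.** *For every $\beta>0$ there are $N,\lambda,c>0$ such that the following holds for all large $L$. There is a model satisfying Assumptions 1 and 2 with uniform drift $\beta/L$ on which every logit-bias decoder has $\mathrm{KL}(r\|\pi)\ge cL$.*

*Proof.* See Appendix A.4.

By Equation (1), these two statements force either the excess KL cost or the violation to be linear in $L$. The linear order is attained for every $\beta$. Indeed, (3) gives $\pi(X_i=a\mid y)\ge e^{-2\beta}Q_i(a\mid y)$, so sampling from $Q_i$ one position at a time has error at most $2\beta L$. This completes Table 1.

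## 5 Discussion

Below the threshold, the linear error of logit bias can be removed under uniform drift without any additional evaluations. The improvement concerns the law of the finished sequence. Early tokens remain biased, and later tokens compensate for them.

Just above the threshold, the obstacle is the restriction to one pass. Changing token $j$ changes the log-odds of $\pi_i$ by at most $4\mu_{ij}$, and hence changes $\pi_i$ by at most $\mu_{ij}$ in total variation. For $\beta<1$, path coupling (Bubley and Dyer, 1997) therefore shows that repeatedly remasking and resampling a random position reaches total variation $\delta$ in $O(L\log(L/\delta)/(1-\beta))$ evaluations. For $1/2<\beta<1$, remasking thus succeeds where every one-pass decoder fails.

**Limitations.** Trained denoisers need not be the conditionals of one joint distribution, and we do not expect language models to satisfy the worst-case condition $\beta<1/2$. These assumptions strengthen the lower bounds but restrict Statement 1. Algorithm 1 takes the multiplier and $\mu$ as inputs and does not learn them online. We have not tested it empirically. The case $\beta=1/2$ and the optimal dependence on $1-2\beta$ remain open.

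## Appendix A: Additional Proofs

We use the inequality of Harris (1960): two nonincreasing functions of independent binary variables are nonnegatively correlated. In A.1 and A.2 we discard tokens of weight zero and put

$$\gamma=1-2\beta,\qquad\Gamma=4\|\mu\|_F^2/\gamma.$$

### A.1 Entropy of the Output

**A coupling.** For each position $i$ and token $a$, take an independent unit-rate Poisson process on $(0,\infty)$. Let $\omega_i$ collect the processes at position $i$.

Given a state $y$, divide the points of token $a$ by $Q_i(a\mid y)$ and merge over tokens. This gives a unit-rate process with independent labels of law $Q_i(\cdot\mid y)$. The ratio of its first point to its second is uniform on $(0,1)$ and independent of the labels.

Let $B_i(y,a)$ be the event that the first label is $a$ and this ratio is below $\alpha_i(U(y))$. These events are disjoint over $a$ and have probabilities $F_i(a\mid y)$. By (2), passing to $y'\succeq y$ multiplies the ratio of any two points by at most $\alpha_i(U(y'))/\alpha_i(U(y))$. Since $\alpha_i\le1$, the first point stays first, and

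$$B_i(y,a)\subseteq B_i(y',a).\tag{4}$$

We implement step 3 by committing $a$ at $i$ when $B_i(y,a)$ occurs. Given the history, the $\omega_i$ of the masked positions are independent. By (4), each is conditioned only on avoiding the events $B_i$ of the previous state. The commitment probabilities are therefore those of Algorithm 1. Step 4 uses fresh randomness.

Let $X$ be the output and let $Y$ be the state just before the fill in step 4, with $Y=X$ if there is no fill. Put $U^*=U(Y)$. We claim that

$$z\preceq Y,\quad j\in U(z),\quad B_j(z,a)\text{ occurs}\quad\Longrightarrow\quad Y_j=a.\tag{5}$$

Indeed, $B_j(Y^{-j},a)$ occurs by (4). If $j$ were masked in $Y$, step 3 would have committed it. If $Y_j=c$, then $B_j(Y^{-j},c)$ also occurs by (4), so $c=a$.

Now run the same procedure but never commit position $i$, and stop when no other position is committed. The final state $Y^{(i)}$ depends only on $\omega_{-i}$. Induction using (5) gives $Y^{(i)}\preceq Y$. Put $\rho_i=\sum_{j\in U(Y^{(i)})}\mu_{ij}$.

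**Lemma 1.** *The evaluation bound of Statement 1 holds. Moreover, $\mathbb E|U^*|\le\Gamma/\gamma$ and $\sum_i\mathbb E\rho_i\le\Gamma/(2\gamma)$, and for every set $U$,*

$$\Pr(U^*=U)\ge e^{-\Gamma}\prod_{i\in U}(1-\alpha_i(U))\prod_{i\notin U}\alpha_i(U).\tag{6}$$

*Proof.* Include each directed edge $i\to j$ independently with probability $1-e^{-2\mu_{ij}}$. Then $i$ has no edge into $U$ with probability $\alpha_i(U)$, and this event grows as $U$ shrinks.

In each round, delete every vertex that has no edge to a remaining vertex. The remaining sets have the same transition probabilities as the masked sets under step 3. The same holds when $i$ is never deleted and never committed. So $U^*$ has the law of the set of vertices that can reach a directed cycle. In the process that keeps $i$, a vertex survives only if it can reach a cycle or $i$.

Let $A=2\mu$. Its entries bound the edge probabilities, and its row sums, column sums and spectral radius are at most $2\beta$. Therefore $\sum_{k\ge2}\operatorname{tr}A^k\le\|A\|_F^2/\gamma=\Gamma$.

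A path stopped when it first meets a cycle shares no edge with that cycle. Union bounds give

$$\mathbb E|U^*|\le\sum_{j,v}\sum_{k\ge0}(A^k)_{jv}\sum_{l\ge2}(A^l)_{vv}\le\frac\Gamma\gamma,$$

$$\sum_i\mathbb E\rho_i\le\beta\,\mathbb E|U^*|+\sum_{i,j}\mu_{ij}\sum_{k\ge1}(A^k)_{ji}\le\frac{\beta\Gamma}\gamma+\frac\Gamma2=\frac\Gamma{2\gamma}.$$

The event $U^*=U$ is the intersection of three independent events:

- every vertex of $U$ has an edge into $U$;
- no vertex outside $U$ has an edge into $U$;
- the graph outside $U$ is acyclic.

Each cycle has probability at most $(1-e^{-1})^2<1/2$, and these probabilities sum to at most $\Gamma/2$. By Harris's inequality and $1-t\ge e^{-2t}$ on $[0,1/2]$, the third event has probability at least $e^{-\Gamma}$. This proves (6).

Finally, a deletion in round $k+1$ requires a path of length $k$. The expected number of evaluations is thus at most $1+\sum_{k\ge0}\min\{1,L(2\beta)^k\}\le2+(1+\log L)/\gamma$. ∎

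**Lemma 2.** *The output satisfies $-H(X)\le\mathbb E\sum_i\log\pi_i(X_i\mid X)+\Gamma/\gamma$.*

*Proof.* Let $y$ be $x$ with the set $U$ masked. Suppose that $X=x$ and $U^*=U$. For $i\notin U$, the event $B_i(x^{-i},x_i)$ occurs by (4). For $i\in U$, no $B_i(y,a)$ occurs, and the final fill draws $x_i$. Hence

$$\Pr(X=x,U^*=U)\le\prod_{i\notin U}\pi_i(x_i\mid x)\prod_{i\in U}(1-\alpha_i(U))\,Q_i(x_i\mid y).$$

By (3), $Q_i(x_i\mid y)\le\pi_i(x_i\mid x)/\alpha_i(U)$. Also $\prod_{i=1}^L\alpha_i(U)\ge e^{-2\beta|U|}$. Dividing by (6) gives

$$\Pr(X=x\mid U^*=U)\le e^{\Gamma+2\beta|U|}\prod_i\pi_i(x_i\mid x).$$

Take logarithms and expectations. Then use $H(X)\ge H(X\mid U^*)$ and $\Gamma+2\beta\,\mathbb E|U^*|\le\Gamma/\gamma$. ∎

### A.2 Proof of Statement 1

By Brouwer's theorem there is a product law $q$ with $q_i(a)\propto\exp\mathbb E_{x\sim q}\log\pi(a,x_{-i})$ for every $i$. Write $\pi=qe^f/Z$ with $\mathbb E_qf=0$. The fixed-point equation says that $\mathbb E_q[f\mid x_i=a]=0$ for all $i,a$. Define

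$$h_i(a,x)=f(a,x_{-i})-\sum_cq_i(c)f(c,x_{-i}).$$

This has mean zero under $a\sim q_i$ for fixed $x$, and under $x\sim q$ for fixed $a$.

By Assumption 2, changing $x_j$ changes $h_i(a,x)-h_i(c,x)$ by at most $4\mu_{ij}$. Averaging over $c\sim q_i$ gives the same bound for $h_i(a,x)$ itself. Comparing $x$ with a sample from $q$ gives $|h_i(a,x)-h_i(c,x)|\le4\beta\le2$.

Since $\pi_i(\cdot\mid x)\propto q_ie^{h_i(\cdot,x)}$, Jensen's inequality gives

$$\log\frac{\pi_i(a\mid x)}{q_i(a)}\le h_i(a,x).\tag{7}$$

Let $h_i^k(a,x)$ be the average of $h_i(a,x)$ over $x_{k+1},\dots,x_L$ drawn from $q$. Thus $h_i^0=0$ and $h_i^L=h_i$.

**Lemma 3.** *Let $X$ have any law $r$, let $\nu_1,\dots,\nu_L$ be token distributions depending on $X$, and fix indices $k_i\in\{0,\dots,L\}$. Put $K=\mathrm{KL}(r\|q)$ and $K'=\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|q_i)$. Then*

$$\Big|\mathbb E\sum_i\langle\nu_i,h_i^{k_i}(\cdot,X)\rangle\Big|\le\beta K+K'/2+\Gamma.$$

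*Proof.* Let $r_j$ be the law of $X_j$ given $X_{<j}$. Let $G_{ij}(a,c)$ be $h_i^j(a,\cdot)$ evaluated at the prefix $(X_{<j},c)$. Telescoping gives $h_i^{k_i}(a,X)=m_i(a)+g_i(a)$, where

$$m_i(a)=\sum_{j\le k_i}\langle\delta_{X_j}-r_j,G_{ij}(a,\cdot)\rangle,\qquad g_i(a)=\sum_{j\le k_i}\langle r_j-q_j,G_{ij}(a,\cdot)\rangle.$$

Put $d_j=\|r_j-q_j\|_1$ and $e_i=\|\nu_i-q_i\|_1$. The function $g_i$ has $q_i$-mean zero and oscillation at most $2\sum_j\mu_{ij}d_j$. By Pinsker's inequality and the chain rule,

$$\mathbb E\sum_i|\langle\nu_i,g_i\rangle|\le\mathbb E\sum_{i,j}\mu_{ij}e_id_j\le\frac\beta2\,\mathbb E\sum_i(e_i^2+d_i^2)\le\beta(K'+K).$$

Each $m_i(a)$ is a sum of martingale differences with conditional ranges at most $4\mu_{ij}$. Hoeffding's lemma gives $\mathbb Ee^{tm_i(a)}\le\exp(2t^2\sum_j\mu_{ij}^2)$. The variational formula for KL gives

$$\pm\langle\nu_i,m_i\rangle\le\frac\gamma2\,\mathrm{KL}(\nu_i\|q_i)+\frac\gamma2\log\langle q_i,e^{\pm2m_i/\gamma}\rangle.$$

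By Jensen's inequality, $|\mathbb E\sum_i\langle\nu_i,m_i\rangle|\le\gamma K'/2+\Gamma$. Add the two bounds and use $\beta+\gamma/2=1/2$. ∎

**Reduction to $q$.** We have $f(x)=\sum_ih_i^{i-1}(x_i,x)$. Lemma 3 with $\nu_i=r_i$ and $k_i=i-1$ therefore gives $|\mathbb E_rf|\le\mathrm{KL}(r\|q)+\Gamma$ for every law $r$. In particular, $\log Z=\mathbb E_\pi f-\mathrm{KL}(\pi\|q)\le\Gamma$.

From now on, $r$ is the output law of Algorithm 1 and $K=\mathrm{KL}(r\|q)$. Then

$$\mathrm{KL}(r\|\pi)=K-\mathbb E_rf+\log Z\le2K+2\Gamma.\tag{8}$$

**Bounding $K$.** Let $J=\mathbb E\sum_i\langle\pi_i(\cdot\mid X),h_i(\cdot,X)\rangle$. Apply Lemma 3 with $\nu_i=\pi_i(\cdot\mid X)$ and $k_i=L$. By (7) we have $K'\le J$, so

$$J\le2\beta K+2\Gamma.\tag{9}$$

Lemma 2 and (7) give

$$K\le J+\sum_i\mathbb E\Delta_i+\Gamma/\gamma,\qquad\Delta_i=\langle\delta_{X_i}-\pi_i(\cdot\mid X),\,h_i(\cdot,X)\rangle.\tag{10}$$

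To bound $\mathbb E\Delta_i$, complete $Y^{(i)}$ to a sequence $\hat X$ by a fixed rule, so that $\hat X$ depends only on $\omega_{-i}$. Both $X$ and $\hat X$ extend $Y^{(i)}$. Replacing $h_i(\cdot,X)$ by $h_i(\cdot,\hat X)$ thus changes $\Delta_i$ by at most $4\rho_i$.

Now condition on $\omega_{-i}$. By (5), the law of $X_i$ is pointwise at least $F_i(\cdot\mid Y^{(i)})$. By (3), so is the conditional mean of $\pi_i(\cdot\mid X)$. This common part has mass $e^{-2\rho_i}$, so the two distributions are within $2\rho_i$ in total variation. Since $h_i(\cdot,\hat X)$ has oscillation at most $2$, we obtain $\mathbb E\Delta_i\le8\,\mathbb E\rho_i$.

Lemma 1, (9) and (10) now give $K\le2\beta K+2\Gamma+5\Gamma/\gamma$. Hence $K\le7\Gamma/\gamma^2$, and (8) gives

$$\mathrm{KL}(r\|\pi)\le16\Gamma/\gamma^2=64\|\mu\|_F^2/\gamma^3.\qquad∎$$

### A.3 Proof of Statement 2

**A signed basis.** Both lower-bound constructions use inclusion–exclusion. Let $|x|$ count the nonzero tokens of $x$. Write $z\le x$ if $z$ is obtained from $x$ by replacing some tokens with $0$. Define the signed measure

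$$\psi_z=\bigotimes_{i:z_i\ne0}(\delta_{z_i}-\delta_0)\ \otimes\bigotimes_{i:z_i=0}\delta_0.$$

Then $\delta_x=\sum_{z\le x}\psi_z$. The value $\psi_z(v)$ is $\pm1$ if $v\le z$ and is zero otherwise. Summing $\psi_z$ over the token at any position with $z_i\ne0$ gives zero.

**The models.** For independent uniform signs $(\xi_{ij})_{i<j}$ and small $\theta>0$, put

$$W_\xi(z)=\exp\Big(\frac12\sum_{i<j}\mu_{ij}\xi_{ij}\mathbf 1\{z_i=z_j=1\}\Big),\qquad p_\xi=\sum_z\theta^{|z|}W_\xi(z)\,\psi_z.$$

Let $\bar y$ be the state $y$ with its masks replaced by $0$. The measure $\psi_z$ gives zero total mass to the completions of $y$ unless $z$ is zero on $U(y)$ and agrees with the nonzero tokens of $y$. Consequently,

$$p_\xi(y\preceq X)=\theta^{|\bar y|}\big(W_\xi(\bar y)+O(\theta)\big),\tag{11}$$

and there is no error term if $y$ contains no token $0$.

So $p_\xi$ has total mass one and is positive for small $\theta$. As $\theta\to0$, each drift between positions $i$ and $j$ tends to $0$ or $\pm\mu_{ij}/2$. Fix $\theta$ small enough that Assumptions 1 and 2 hold for every $\xi$.

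The target is $\pi_\xi=W_\xi/Z_\xi$ on $\{1,2\}^L$. Under $\pi_\xi$, each token has conditional probability at least $1/(1+e^{1/4})>3/7$ given any other positions. We may assume that the output law $r_\xi$ is supported on $\{1,2\}^L$, since otherwise the error is infinite.

**What the decoder sees.** Fix $x\in\{1,2\}^L$. Let $\mathcal F_x$ be generated by the signs $\xi_{ij}$ with $x_i=1$ or $x_j=1$, and call the other signs *hidden*.

A run that outputs $x$ evaluates only states $y\preceq x$. By the exact case of (11), the answers at these states are $\mathcal F_x$-measurable. Hence so is $r_\xi(x)$. With $g_x=\exp\mathbb E[\log\pi_\xi(x)\mid\mathcal F_x]$, the log-sum inequality gives

$$\mathbb E\,\mathrm{KL}(r_\xi\|\pi_\xi)=\mathbb E\sum_xr_\xi(x)\log\frac{r_\xi(x)}{g_x}\ge-\log\mathbb E\sum_xg_x.\tag{12}$$

**The effect of the hidden signs.** Changing a hidden sign $\xi_{ij}$ from $-1$ to $+1$ leaves $W_\xi(x)$ unchanged. It raises $\log Z_\xi$ by at least

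$$\log\big(1+(3/7)^2(e^{\mu_{ij}}-1)\big)\ge\log(1+\mu_{ij}/6)\ge2\mu_{ij}/13.$$

Let $T=\sum_{\text{hidden}}\mu_{ij}\xi_{ij}/13$. Both $\pi_\xi(x)e^T$ and $e^{-T}$ are nonincreasing in the hidden signs. Harris's and Jensen's inequalities give

$$\mathbb E[\pi_\xi(x)\mid\mathcal F_x]\ge g_x\prod_{\text{hidden}}\cosh\frac{\mu_{ij}}{13}\ge g_xe^{v(x)},\qquad v(x)=\frac1{507}\sum_{i<j:\,x_i=x_j=2}\mu_{ij}^2.$$

Here we used $\log\cosh t\ge t^2/3$ for $|t|\le1$. It follows that $\mathbb E\sum_xg_x\le\mathbb E_\xi\mathbb E_{\pi_\xi}e^{-v(X)}$.

Choose a set $I$ with $\sum_{i\in I,j\notin I}\mu_{ij}^2\ge\|\mu\|_F^2/4$, which a uniformly random set achieves on average. Keep only these pairs in $v$. For $0\le t\le1/10$, the conditional mean of $e^{-t\mathbf 1\{X_i=2\}}$ given any other positions is at most $1-\frac37(1-e^{-t})\le e^{-t/3}$.

Apply this bound one position at a time, first inside $I$ given the complement, and then in the complement. All coefficients that arise are below $1/10$. We obtain

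$$\mathbb E_{\pi_\xi}e^{-v(X)}\le\exp\Big(-\frac{\|\mu\|_F^2}{4\cdot9\cdot507}\Big).$$

By (12), some $\xi$ has error at least $\|\mu\|_F^2/18252$. ∎

### A.4 Proofs of Statements 3 and 4

For $u\in\{1,\dots,N\}^L$, call position $i$ of $x$ a *defect* if $x_i\in\{0,u_i\}$. Let $D_u(x)$ be the number of defects.

**Lemma 4.** *Let $\beta>0$, $0<\epsilon<1$ and $e^{-2\beta\epsilon}<\kappa<1$. There are $N,\lambda,c>0$ and, for all large $L$, models $p_u$ with tilts $\pi_u$ such that:*

1. *the marginal of $p_u$ on any $n=\lfloor(1-\epsilon)L\rfloor$ positions is a product law that does not depend on $u$ and gives all nonzero tokens equal probability;*
2. *$p_u$ satisfies Assumptions 1 and 2 with uniform drift $\beta/L$;*
3. *$\pi_u(D_u\ge\kappa L/N)\le e^{-cL}$, and $\mathbb E_{\pi_u}S$ does not depend on $u$.*

*Proof.* Choose positive $\beta_0<\beta$, $\epsilon_0<\epsilon$ and $\kappa_0$ with $e^{-2\beta_0\epsilon_0}<\kappa_0<\kappa$. We take $N$ large and $\theta$ small, both independent of $L$.

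Let $p_0$ be the product law that gives probability $1-\theta$ to token $0$ and $\theta/N$ to each other token. Put $\sigma_i(0)=0$, $\sigma_i(u_i)=-1$, and $\sigma_i(a)=1$ otherwise. Define

$$s(x)=\sum_i\sigma_i(x_i),\qquad\phi(s)=\frac{\beta_0}{2L}\big(s-(1-\epsilon_0)L\big)_+^2,\qquad\hat p(x)=p_0(x)e^{\phi(s(x))}.$$

For $s\le L$ we have $0\le\phi'\le\beta$ and $0\le\phi\le\beta L$. We obtain $p_u$ by removing the low-order terms of $\hat p-p_0$:

$$p_u=p_0+\sum_x\big(\hat p(x)-p_0(x)\big)\sum_{z\le x,\ |z|>n}\psi_z.$$

*Property 1.* If $|z|>n$, then $\psi_z$ has zero marginal on any $n$ positions. So $p_u$ has total mass one and the same $n$-position marginals as $p_0$.

*Comparison with $\hat p$.* We have $\hat p(x)\ne p_0(x)$ only if $|x|>(1-\epsilon_0)L$. A removed term can therefore affect a sequence $v$ only if $v\le x$ and $|x|-|v|\ge(\epsilon-\epsilon_0)L$. There are at most $2^L$ choices for the support of $x$, and at most $2^L$ choices of $z$ for each $x$. Summing over the additional nonzero tokens of $x$ gives, for small $\theta$,

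$$|p_u(v)-\hat p(v)|\le4^Le^{\beta L}\Big(\frac\theta{1-\theta}\Big)^{(\epsilon-\epsilon_0)L}p_0(v)\le e^{-L}\hat p(v).\tag{13}$$

In particular, $p_u$ is strictly positive.

*Property 2.* We first bound the drift of the normalised $\hat p$. Under $p_0$, the variables $\sigma_i(X_i)$ are independent copies of a variable $\zeta\in\{-1,0,1\}$ with $\Pr(\zeta\ne0)=\theta$. Define $\phi_m$ on $s\le L-m$ by

$$\phi_0=\phi,\qquad\phi_{m+1}(s)=\log\mathbb E\,e^{\phi_m(s+\zeta)}.$$

Let tildes refer to the law of $\zeta$ reweighted by $e^{\phi_m(s+\zeta)}$. The functions $\phi_m$ are continuously differentiable, and outside finitely many points

$$\phi_{m+1}'(s)=\tilde{\mathbb E}\,\phi_m'(s+\zeta),\qquad\phi_{m+1}''(s)=\tilde{\mathbb E}\,\phi_m''(s+\zeta)+\widetilde{\operatorname{Var}}\,\phi_m'(s+\zeta).$$

The first identity gives $0\le\phi_m'\le\beta$. The reweighted probability of $\zeta\ne0$ is therefore at most $\theta'=\theta e^{2\beta}$, and the variance is at most $\theta'\|\phi_m''\|_\infty^2$. Take $\theta'\beta^2\le\beta-\beta_0$. Induction gives

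$$0\le\phi_m''\le\frac{\beta_0}L+\frac{m\theta'\beta^2}{L^2}\le C:=\frac{\beta_0+\theta'\beta^2}L\qquad(m\le L).$$

Now take a state with $m\ge2$ masks whose revealed tokens contribute $s$. The joint law of two masked positions $i,j$ is proportional to

$$p_0(X_i=a)\,p_0(X_j=a')\exp\phi_{m-2}\big(s+\sigma_i(a)+\sigma_j(a')\big).$$

Split the exponent into a term in $a$, a term in $a'$ and the mixed second difference $\Lambda(a,a')$. The law is then proportional to $\eta(a)\eta'(a')e^{\Lambda(a,a')}$. Here $\eta$ and $\eta'$ are distributions with mass at most $\theta'$ on nonzero tokens, $|\Lambda|\le C$, and $\Lambda=0$ if either token is $0$. The pointwise mutual information equals

$$\Lambda(a,a')-\log\mathbb E_{\eta'}e^{\Lambda(a,\cdot)}-\log\mathbb E_\eta e^{\Lambda(\cdot,a')}+\log\mathbb E_{\eta\otimes\eta'}e^\Lambda.$$

For large $L$, each logarithm has absolute value at most $2\theta'C$. So the drift is at most $(1+6\theta')C$, which is below $(\beta+\beta_0)/(2L)$ for small $\theta$. By (13), passing to $p_u$ adds only $O(e^{-L})$.

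*Property 3.* Set $e^\lambda=N^2(1-\theta)/\theta$. By (13), $\pi_u$ is within a factor $1+O(e^{-L})$ of the law

$$\hat\pi(x)\propto N^{-(L-|x|)}e^{\phi(s(x))}.$$

A sequence with $d$ defects has $s(x)\ge L-2d$. By convexity, changing a non-defect token to $u_i$ multiplies its weight by at most $e^{-2\phi'(L-2d-2)}$. Changing it to $0$ multiplies the weight by at most $1/N$. Every sequence with $d+1$ defects arises from exactly $(d+1)(N-1)$ such changes. Therefore

$$\frac{\hat\pi(D_u=d+1)}{\hat\pi(D_u=d)}\le\frac{L\big(e^{-2\phi'(L-2d-2)}+1/N\big)}{(d+1)(N-1)}.$$

For $\kappa_0L/N\le d+1\le2L/N$, this ratio is at most

$$\frac N{N-1}\cdot\frac{e^{-2\beta_0(\epsilon_0-4/N)}+1/N}{\kappa_0}.$$

For larger $d$, it is at most $(N+1)/(2N-2)$. Both bounds are below one for large $N$. The probabilities thus decay geometrically beyond $\kappa_0L/N$, which gives the tail bound at $\kappa L/N$.

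Finally, the models $p_u$ differ only by relabelling the nonzero tokens at each position. Hence $\mathbb E_{\pi_u}S$ is the same for all $u$. ∎

Let $E_u=\{D_u\ge\kappa L/N\}$. For any law $r$, data processing gives

$$\mathrm{KL}(r\|\pi_u)\ge r(E_u)\,cL-\log2,\qquad\mathrm{TV}(r,\pi_u)\ge r(E_u)-e^{-cL}.\tag{14}$$

Both statements follow, with a smaller $c$, once we show that $r(E_u)=1-o(1)$ uniformly over decoders.

**Proof of Statement 3.** Since $\beta>1/2$, we can choose $\epsilon$ and $\kappa$ with $e^{-2\beta\epsilon}<\kappa<1-\epsilon$. Apply Lemma 4 and draw $u$ uniformly. The values $\lambda$ and $R$ carry no information about $u$.

Order the decoder's commitments in time, breaking ties by position. The first $n$ are chosen using only evaluations at states with at most $n-1$ revealed tokens. By Property 1, these positions and tokens are independent of $u$. Conditionally on them, each is a defect independently with probability at least $1/N$.

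Since $\kappa<1-\epsilon$, Hoeffding's inequality gives $\Pr(E_u)=1-o(1)$. The same bound then holds for some fixed $u$, and (14) applies. ∎

**Proof of Statement 4.** Apply Lemma 4 with $\epsilon=1/2$ and $e^{-\beta}<\kappa<(1+e^{-\beta})/2$, and fix any $u$. A logit bias gives all nonzero tokens the same weight. Whatever the multiplier, a token drawn at position $i$ in state $y$ is therefore a defect with probability at least

$$\frac{p_i(u_i\mid y)}{\sum_{a\ne0}p_i(a\mid y)}.$$

By Property 1, this ratio equals $1/N$ for the first $n$ tokens. Any later state extends a state with at most $n-1$ revealed tokens by at most $L-n$ tokens. By Property 2, the ratio there is at least $e^{-2\beta(L-n)/L}/N$.

The conditional defect probabilities thus sum to at least

$$\Big(\frac{1+e^{-\beta}}2-o(1)\Big)\frac LN.$$

Azuma's inequality gives $r(E_u)=1-o(1)$, and (14) applies. ∎
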